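# Generating Noisy Parities to Any Nontrivial Accuracy Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy parity distributions are the standard hard instances for learning automata, hidden Markov models and simple quantum circuits. The classical lower bounds apply to learners that must evaluate probabilities. We determine what is achievable by learners that only have to generate samples. Assume that learning parity with noise (LPN) is hard at every constant noise rate. We show that for each fixed, known rate $\eta$, no efficient learner finds a generator that improves on the uniform distribution by any constant, in total variation or in KL divergence. This follows from a sharp bound on producing a single example: a point that is not a sum of fewer than $r$ training points is mislabeled at least as often, up to $o(1)$, as the sum of $r$ training examples. As a consequence, Clifford circuits with one $T$ gate can be learned by a generator to accuracy $\epsilon$ if and only if $\epsilon\ge 1/(2\sqrt2)$. Width-two probabilistic automata, free-fermion distributions and nonsymmetric determinantal point processes cannot be learned to any constant accuracy $\epsilon<1$.

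## 1 Introduction

A learned distribution can be represented in two ways [15]. An *evaluator* returns the probability of a given point, while a *generator* returns a random sample. The second is all that is asked of a generative model, and it can be much easier to find.

For many simple models, learning an evaluator is hard because the model can express a *noisy parity*: a uniform $x\in\mathbb F_2^n$ followed by the bit $\langle s,x\rangle$, flipped with probability $\eta$. Kearns et al. [15] used this for probabilistic automata. The same argument applies to Clifford circuits with a single $T$ gate [12] and to free fermions [19]. An evaluator tells us which label of $x$ is more likely, so it reveals the secret $s$. A generator only supplies more examples of the kind we already have, and these works leave its learnability open.

This leads to the question we study: *How closely can an efficiently learned generator approximate a noisy parity distribution?* A learner that ignores the data and outputs uniform bits has total variation error $1/2-\eta$. We prove that this is optimal. The learner may know $\eta$, use any polynomial number of samples, and output an arbitrary circuit.

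The difficulty is that the label of a generated example cannot be checked without $s$. Our reduction builds one data set that looks like a noisy parity for each of many secrets, taken one at a time. A good learner must then produce an example that is correlated with a random one of these secrets. We choose the secrets to be the tests of a probabilistically checkable proof. Correlation with them certifies that the example is a short sum of digitally signed points, and the only signatures available are those in the training set.

Our results are as follows.

- We find the exact tradeoff between the novelty of a generated example and its error. Adding up training examples is an optimal strategy.
- We prove that no efficiently learned generator is better than uniform, at any fixed noise rate.
- We obtain the optimal accuracy thresholds for generative learning of four classes of models, including circuits with one $T$ gate.

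## 2 Related work

**Hardness of learning generators.** Kearns et al. [15] used pseudorandom functions to show that general circuits are hard to learn with a generator. Naor [18] gave a class for which evaluation is easier than generation, and Xiao [25] derived hardness of generation from hardness of PAC learning. De, Diakonikolas and Servedio [6] used signatures to prove lower bounds for uniform distributions over satisfying assignments. Risteski and Vuong [20] recently proved that learning to sample is hard for certain Ising models. Such lower bounds embed a computation in the target distribution. A noisy parity has no room for one, so we embed it in a distribution that is only computationally indistinguishable from the target. For one $T$ gate and for free fermions, the lower bounds from samples in [12, 19] concern evaluators.

**Making more samples.** Sample amplification was studied statistically by Axelrod et al. [2]. For LPN, the usual method is to add examples, which increases the noise [5, 8, 17]. Theorem 1 shows that at constant noise, and for a constant number of summands, this increase is unavoidable.

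**Probabilistically checkable proofs.** The closest technique is due to Ullman and Vadhan [24]. They combine signatures with PCPs to show that private synthetic data cannot efficiently preserve low-order marginals. Their algorithm is required to preserve all the marginals, whereas ours has a guarantee only for a single parity. Our test also draws on Håstad's use of noise to penalize large sets of assignments [11], and on the superpositions of assignments studied by Khot and Saket [16]. The masking step is standard LPN encryption [10].

## 3 Notation and definitions

Arithmetic on bits and bit vectors is over $\mathbb F_2$. The *bias* of a random bit $e$ is $\mathbf E(-1)^e$. We write $U$ for the uniform distribution, $d_{TV}$ for total variation distance, and $\mathrm{KL}$ for KL divergence in nats. An algorithm is *efficient* if it is a family of randomized circuits of polynomial size. We ignore the negligible errors from sampling with finitely many coins.

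**Noisy parities.** For $s\in\mathbb F_2^n$ and $\eta\in(0,1/2)$, let $D_{s,\eta}$ be the law of $(x,\langle s,x\rangle+e)$, where $x$ is uniform and $e\sim\mathrm{Ber}(\eta)$ is independent. Throughout, $\beta=1-2\eta$.

**Assumption (LPN).** For every constant $\nu\in(0,1/2)$, efficient algorithms have negligible advantage in distinguishing polynomially many samples of $D_{s,\nu}$, with $s$ uniform, from uniform strings.

This is equivalent to the hardness of recovering $s$ [4, 14].

**Learning.** A *learner* receives independent samples from $p$ and outputs a sampling circuit, whose distribution we denote by $q$. It learns a class *to accuracy $\epsilon$* if, for each $p$ in the class, $d_{TV}(p,q)\le\epsilon$ with probability at least $2/3$.

**Definition 1.** Given training points $x_1,\dots,x_m$, a point is *$r$-new* if it is not a sum of fewer than $r$ of them. The empty sum is $0$.

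For example, a point is $2$-new if it is nonzero and not in the training set.

**Tools.** We use three published results.

- **(F1) Signatures [21].** If one-way functions exist, as they do under LPN, then there is a public-key signature scheme for $\kappa$-bit messages with the following security. An efficient algorithm that has the verification key and a signing oracle has probability negligible in $\kappa$ of signing a message it did not query.
- **(F2) Codes [13, 23].** For an absolute constant $\Delta\in(0,1/4)$, there are binary linear codes $\mathrm{Enc}$ of constant rate that can be encoded, and decoded from a $\Delta$ fraction of errors, in polynomial time.
- **(F3) PCPs of proximity [3, 7].** For each $\gamma>0$ there are a constant $d$ and a polynomial-time map from a circuit $C$ to a list of constraints, each on at most $d$ Boolean variables. The variables include the inputs of $C$. Any accepted input extends, in polynomial time, to an assignment satisfying all constraints. If an assignment satisfies more than half of the constraints, its input part is within relative Hamming distance $\gamma$ of an accepted input.

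## 4 Main results

All hardness statements assume LPN.

**One example.** Our central result concerns an algorithm that only has to output one labeled point of its own choice.

**Theorem 1.** *Fix $\eta\in(0,1/2)$ and an integer $r\ge1$. Suppose an efficient algorithm receives polynomially many samples from $D_{s,\eta}$, with $s$ uniform, and outputs $(x,y)$. Then*
$$\Pr[x\text{ is $r$-new and }y\ne\langle s,x\rangle]\ \ge\ \frac{1-\beta^r}{2}\,\Pr[x\text{ is $r$-new}]-o(1).$$

The bound is tight for every $\eta$ and $r$. The sum of the first $r$ examples is $r$-new with probability $1-o(1)$, and it is mislabeled with probability exactly $(1-\beta^r)/2$. In particular, an algorithm that always leaves the training set and avoids $0$ has error at least $2\eta(1-\eta)-o(1)$.

The assumption is also necessary. If LPN fails at some constant rate, then recovering $s$ contradicts Theorem 1 at that rate.

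**Generators.** The next result covers a noisy parity and any fixed number of independent copies.

**Theorem 2.** *Fix $\eta\in(0,1/2)$, an integer $k\ge1$ and $\epsilon>0$. Let $p=D_{s_1,\eta}\otimes\cdots\otimes D_{s_k,\eta}$ with independent uniform secrets. For every efficient learner, with probability $1-o(1)$,*
$$d_{TV}(p,q)\ge d_{TV}(p,U)-\epsilon\qquad\text{and}\qquad \mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|U)-\epsilon .$$

Here $d_{TV}(p,U)=1/2-\eta$ for $k=1$. In general, Hoeffding's inequality gives $d_{TV}(p,U)\ge1-2e^{-k\beta^2/8}$.

**Corollary 3.** *For a constant $\epsilon$, the output distributions of Clifford circuits with one $T$ gate can be efficiently learned to accuracy $\epsilon$ if and only if $\epsilon\ge1/(2\sqrt2)$.*

**Corollary 4.** *None of the following classes can be efficiently learned to any constant accuracy $\epsilon<1$:*

1. *layered probabilistic automata with two states per layer, and hence hidden Markov models of polynomial size;*
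2. *free-fermion distributions, that is, output distributions of matchgate circuits;*
3. *nonsymmetric determinantal point processes [9].*

Corollary 3 needs hardness at one exact noise rate, since a single $T$ gate produces only $\eta=\sin^2(\pi/8)$. Both corollaries are proved in Appendix C.

## 5 A Reduction for Generating One Example

We first design a randomized record of a signed message, together with a random linear test. We then encrypt the records so that each test becomes the secret of a noisy parity.

**Constants.** Fix $\eta$, $r$ and $\delta>0$. Choose an even $R$ with $2/R<\min\{1-\beta,\delta/r\}$. Let $B\ge 1$ be the largest integer for which
$$\beta_0:=(1-2/R)^B>\beta .$$
Then $\beta_0\le\beta+2/R$, so $\beta_0^r\le\beta^r+\delta$. Set $\gamma=\Delta/(2r)$, and let $d$ be given by (F3). Choose $N$ with $\Pr[\mathrm{Bin}(N,\gamma)<r]\le\delta$, and put
$$h=N(d+1),\qquad Q=3^h+2^hBR+1 .$$
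Finally, define $\nu\in(0,1/2)$ by
$$\beta_0(1-2\nu)^Q=\beta. \tag{1}$$
None of these quantities depends on $n$.

**Constructing the records.** Fix a verification key for $\kappa$-bit messages. Before encoding, we pad messages and signatures with zeros to a common length. Let $C$ accept exactly the strings $(\mathrm{Enc}(\mu),\mathrm{Enc}(\sigma))$ in which $\sigma$ is a valid signature of $\mu$. Apply (F3) to $C$. Add unused variables so that their total number is at least $h$ and depends only on $\kappa$.

A *record* $\pi$ is a bit vector with two kinds of coordinates.

- For each set $S$ of at most $h$ variables, it has a *table* with a bit $L_S(\alpha)$ for each $\alpha\in\{0,1\}^S$. We identify $L_S$ with the set $\{\alpha:L_S(\alpha)=1\}$.
- For each $S$ of size exactly $h$, each $\alpha\in\{0,1\}^S$ and each $b\in[B]$, it has a *block* $G_{S,\alpha,b}\in\mathbb F_2^R$.

Its length is polynomial in $\kappa$. For $S\subseteq W$, the *projection* $L_W{\downarrow}_S$ is the set of assignments to $S$ that have an odd number of extensions in $L_W$. Projection is linear, projections compose, and $|L_W{\downarrow}_S|\le|L_W|$.

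A validly signed message gives, by (F3), an assignment $u$ satisfying all constraints. Its *honest record* has $L_S=\{u|_S\}$ for every $S$. The blocks with $\alpha=u|_S$ are independent, uniformly random unit vectors. All other blocks are zero.

**Constructing the test.** A *check* is a pair $g=(\varphi,j)$, where $\varphi$ is a constraint and $j$ is an input variable in the half that encodes the message. Let $V(g)$ consist of $j$ and the variables of $\varphi$.

Draw $N$ independent uniform checks $\mathbf g=(g_1,\dots,g_N)$. Extend $\bigcup_tV(g_t)$, by a fixed rule, to a set $W$ of exactly $h$ variables. Consider the following homogeneous linear equations in $(\mu,\pi)$:

- **(E1)** $L_S=L_W{\downarrow}_S$ for every $S\subseteq W$.
- **(E2)** $L_W(\alpha)=0$ whenever $\alpha$ violates the constraint of some $g_t$.
- **(E3)** $\sum_\alpha L_W(\alpha)\,\alpha_j=\mathrm{Enc}(\mu)_j$ for the variable $j$ of each $g_t$.
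- **(E4)** The coordinates of each block $G_{W,\alpha,b}$ sum to $L_W(\alpha)$.

Write each scalar equation as a linear form that should vanish. The *test* $\tau$ is the sum of a uniformly random subset of these forms, plus one independently and uniformly chosen coordinate from each block $G_{W,\alpha,b}$. Thus
$$\tau(\mu,\pi)=\langle\theta,\mu\rangle+\langle\lambda,\pi\rangle$$
for some vectors $\theta,\lambda$. The vector $\lambda$ is supported on the set $\mathcal I$ of coordinates in the tables of subsets of $W$ and in the blocks of $W$. This set is determined by $\mathbf g$, and $|\mathcal I|=Q-1$.

**Lemma 1.** *Fix any test $\tau$ and any validly signed message $\mu$. Over the randomness of its honest record $\pi$, the bit $\tau(\mu,\pi)$ has bias exactly $\beta_0$.*

*Proof.* An honest record satisfies (E1)–(E4). Exactly $B$ of the blocks of $W$ are nonzero. In each of them the chosen coordinate is $1$ with probability $1/R$, independently. ∎

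In the next lemma the record is arbitrary and the test is random. It is proved in Appendix A.

**Lemma 2.** *There is a polynomial-time extractor that, given the verification key and any record $\pi$, lists messages with valid signatures, with the following property. If $\mu$ is not a sum of fewer than $r$ listed messages, then*
$$\mathbf E_{\mathbf g}\Big|\,\mathbf E\big[(-1)^{\tau(\mu,\pi)}\mid\mathbf g\big]\Big|\le\beta_0^r+\delta .$$

**Encrypting the records.** Encryption will add noise to every coordinate. To obtain the exact rate $\eta$, we make every test read the same number of coordinates. Define
$$\tilde\pi=(\pi,\ \mathbf 0,\ 0),\qquad \tilde\lambda=(\lambda,\ \lambda+\mathbf 1_{\mathcal I},\ 1),$$
where the middle part has the length of a record. Let $\ell$ be the length of these vectors. The weight of $\tilde\lambda$ is always $Q$, and $\langle\tilde\lambda,\tilde\pi\rangle=\langle\lambda,\pi\rangle$.

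Given a large $n$, take $\kappa=\lfloor n^c\rfloor$, with a constant $c>0$ small enough that $\kappa+\ell\le n/2$. Put $n'=n+1-\kappa-\ell$.

> **Algorithm 1: Signed-Examples**
>
> 1. Generate signature keys and a uniform matrix $H\in\mathbb F_2^{\ell\times n'}$.
> 2. For each $i=1,\dots,m$:
>    - Draw a uniform $\mu_i\in\mathbb F_2^\kappa$, sign it, and draw its honest record $\pi_i$.
>    - Draw a uniform $a_i\in\mathbb F_2^{n'}$ and $e_i\sim\mathrm{Ber}(\nu)^\ell$.
>    - Set $w_i=(\mu_i,\ a_i,\ Ha_i+\tilde\pi_i+e_i)\in\mathbb F_2^{n+1}$.
> 3. Return $w_1,\dots,w_m$, treating the last bit of each as its label.

Algorithm 1 does not use a test. Draw one independently, given the verification key, and define $s\in\mathbb F_2^n$ by
$$(s,1)=(\theta,\ H^\top\tilde\lambda,\ \tilde\lambda).$$
Let $(x,y)=(\mu,a,z)$ be any labeled example, and write $z+Ha=(\pi',\pi'',\xi)$. Its error bit with respect to $s$ is
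$$y+\langle s,x\rangle=\tau(\mu,\pi'+\pi'')+\langle\mathbf 1_{\mathcal I},\pi''\rangle+\xi. \tag{2}$$

The following lemma is proved in Appendix B. It says that the data look like a noisy parity even to someone who knows $s$.

**Lemma 3.** *For polynomial $m$, the tuple $(s,w_1,\dots,w_m)$ is computationally indistinguishable from $s$ followed by $m$ independent samples of $D_{s,\eta}$.*

### 5.1 Correctness of the Reduction

*Proof of Theorem 1.* Let $\mathcal A$ be the algorithm, and let $m$ be its number of samples. The theorem is equivalent to
$$\mathbf E\Big[\mathbf 1\{x\text{ is $r$-new}\}\big((-1)^{y+\langle s,x\rangle}-\beta^r\big)\Big]\le o(1). \tag{3}$$

We first symmetrize. Define $\mathcal A'$ to draw a uniform invertible matrix $M$ and a uniform vector $s_0$, and to run $\mathcal A$ on the examples $(Mx_i,\ y_i+\langle s_0,Mx_i\rangle)$. If $\mathcal A$ returns $(\hat x,\hat y)$, then $\mathcal A'$ returns $(M^{-1}\hat x,\ \hat y+\langle s_0,\hat x\rangle)$.

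Suppose $\mathcal A'$ is given samples of $D_{s,\eta}$, for any fixed $s$. Then $\mathcal A$ sees a noisy parity with the uniform secret $M^{-\top}s+s_0$, and its view is independent of $M$. The two outputs have the same error bit, and one is $r$-new exactly when the other is.

Let $F$ indicate that the first $\kappa$ bits of the output of $\mathcal A'$ are not a sum of fewer than $r$ of the $\kappa$-bit prefixes of its training points. If $F=1$, the output is $r$-new. Conversely, $M^{-1}$ maps any fixed nonzero vector to a uniform nonzero vector. So the output is $r$-new with $F=0$ with probability at most $(m+1)^r2^{-\kappa}$. Define
$$Z=F\cdot\big((-1)^{y+\langle s,x\rangle}-\beta_0^r\big),$$
where $(x,y)$ is the output of $\mathcal A'$. For every fixed $s$, the left side of (3) is at most $\mathbf EZ+\delta+o(1)$.

Since $r$ is constant, $Z$ can be computed efficiently from $s$ and the training examples. By Lemma 3, $\mathbf EZ$ changes negligibly if we run $\mathcal A'$ on the output of Algorithm 1 and obtain $s$ from a random test. We bound $\mathbf EZ$ in this experiment.

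Write the output as $(\mu,a,z)$, let $z+Ha=(\pi',\pi'',\xi)$, and run the extractor on $\pi'+\pi''$. Everything up to this point can be done with the verification key and a signing oracle. By (F1), except with negligible probability, all listed messages are among $\mu_1,\dots,\mu_m$.

Condition on an outcome of Algorithm 1 and $\mathcal A'$ for which this holds. The test still has its original distribution. If $F=0$, then $Z=0$. If $F=1$, then $\mu$ is not a sum of fewer than $r$ listed messages. The last two terms of (2) depend on the test only through $\mathbf g$. Lemma 2 therefore bounds the bias of $y+\langle s,x\rangle$ by $\beta_0^r+\delta$, so the conditional expectation of $Z$ is at most $\delta$.

As $|Z|\le2$, the left side of (3) is at most $2\delta+o(1)$. It does not depend on $\delta$, and $\delta>0$ was arbitrary. ∎

## 6 Lower bound for generators

Theorem 1 bounds an average over training sets. By itself, it would allow a learner whose generator is perfect half of the time and has all labels flipped otherwise. We rule this out by adding two generated examples, which squares their bias. A screening step ensures that the sum is new.

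*Proof of Theorem 2.* Fix $r$. A string $v$ has components $(x_i,y_i)$ and error bits $e_i(v)=y_i+\langle s_i,x_i\rangle$, for $i\in[k]$. Let $\Sigma_i$ be the set of sums of fewer than $r$ training points in component $i$. Let $\rho_i(x)$ be the probability under $q$ that the $i$-th point lies in $x+\Sigma_i$.

To *screen* $v$, draw $n$ fresh strings from $q$. Reject $v$ if, for some $i$, the $i$-th point of one of them lies in $x_i+\Sigma_i$. This is efficient. The acceptance probability $\omega(v)$ does not depend on the labels of $v$, and it has two properties.

- **(P1)** A draw from $p$ is rejected with probability $\epsilon_n\le nk(m+1)^r2^{-n}$, because its points are uniform.
- **(P2)** For all $v$ and $i$, we have $\omega(v)\rho_i(x_i)\le(1-\rho_i(x_i))^n\rho_i(x_i)\le1/n$.

For nonempty $I\subseteq[k]$, set
$$b_I=\mathbf E_{v\sim q}\big[\omega(v)(-1)^{\sum_{j\in I}e_j(v)}\big].$$
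This is a random variable that depends on the secrets, the training set and the learner's coins.

Fix $i\in I$, and consider the following algorithm, which receives samples of $D_{s_i,\eta}$. It chooses the other secrets, simulates the other components, and runs the learner. It then draws $v,v'\sim q$ and screens both, all independently. If either is rejected, it outputs $(0,0)$, which is not $r$-new. Otherwise it outputs
$$\Big(x_i+x_i',\ \ y_i+y_i'+\sum_{j\in I\setminus\{i\}}\big(e_j(v)+e_j(v')\big)\Big).$$
In that case its error bit is $e=\sum_{j\in I}(e_j(v)+e_j(v'))$. Hence
$$\mathbf E\big[\mathbf 1\{\text{both accepted}\}(-1)^e\big]=\mathbf E\,b_I^2 .$$
By (P2), the probability that both are accepted but the output is not $r$-new is at most $1/n$. So (3) gives $\mathbf E\,b_I^2\le\beta^r+o(1)$.

Put $\zeta=\epsilon/2$. By Markov's inequality and a union bound, all $|b_I|$ are at most $\zeta2^{-k}$, except with probability $8^k\zeta^{-2}\beta^r+o(1)$. Assume that they are.

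Consider the channel that screens $v$ and reports either "rejected" or the vector of error bits. Under $q$, Fourier inversion shows that each error vector is reported with probability at most $(1+\zeta)2^{-k}$. Under $p$, the vector $e$ is reported with probability $(1-\epsilon_n)P(e)$, where $P=\mathrm{Ber}(\eta)^k$. The distance and divergence of $P$ from uniform equal those of $p$. The data processing inequality now gives
$$d_{TV}(p,q)\ge\sum_{e:\,P(e)>2^{-k}}\big((1-\epsilon_n)P(e)-(1+\zeta)2^{-k}\big)\ge d_{TV}(p,U)-\zeta-\epsilon_n$$
and
$$\mathrm{KL}(p\|q)\ge\epsilon_n\ln\epsilon_n+\sum_e(1-\epsilon_n)P(e)\ln\frac{(1-\epsilon_n)P(e)}{(1+\zeta)2^{-k}}\ge\mathrm{KL}(p\|U)-\zeta-o(1).$$

By (P1), the conclusion of the theorem thus fails with probability at most $8^k\zeta^{-2}\beta^r+o(1)$. Since $r$ was arbitrary, this probability tends to zero. ∎

## 7 Discussion

Under LPN, the best constant accuracy for generating a noisy parity is attained without looking at the data. The best way to produce one new example is to add old ones.

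The reductions use the algorithm as a black box on classical inputs, without rewinding. They therefore apply to quantum learners that output descriptions of quantum sampling circuits, if LPN is hard for quantum circuits. The quantum version of (F1) is proved in [22].

Some questions remain. Our proof gives no explicit rate for the $o(1)$ terms, and it does not exclude an inverse-polynomial improvement over the uniform distribution. Hardness at rate $\eta$ uses LPN at much smaller constant rates, and it would be interesting to use the rate $\eta$ alone. Finally, the free-fermion instances do not conserve particle number, so the number-conserving problem of Aaronson and Grewal [1] is not covered.

## References

1. S. Aaronson and S. Grewal. Efficient tomography of non-interacting fermion states. TQC, 2023.
2. B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML, 2020.
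3. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput., 2006.
4. A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
5. A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. J. ACM, 2003.
6. A. De, I. Diakonikolas and R. Servedio. Learning from satisfying assignments. SODA, 2015.
7. I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
8. N. Döttling. Low noise LPN: KDM secure public key encryption and sample amplification. PKC, 2015.
9. M. Gartrell, V.-E. Brunel, E. Dohmatob and S. Krichene. Learning nonsymmetric determinantal point processes. NeurIPS, 2019.
10. H. Gilbert, M. Robshaw and Y. Seurin. How to encrypt with the LPN problem. ICALP, 2008.
11. J. Håstad. Some optimal inapproximability results. J. ACM, 2001.
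12. M. Hinsche, M. Ioannou, A. Nietner, J. Haferkamp, Y. Quek, D. Hangleiter, J.-P. Seifert, J. Eisert and R. Sweke. One $T$ gate makes distribution learning hard. Phys. Rev. Lett., 2023.
13. J. Justesen. A class of constructive asymptotically good algebraic codes. IEEE Trans. Inf. Theory, 1972.
14. J. Katz and J. S. Shin. Parallel and concurrent security of the HB and HB+ protocols. EUROCRYPT, 2006.
15. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. STOC, 1994.
16. S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. FOCS, 2014.
17. V. Lyubashevsky. The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. RANDOM, 2005.
18. M. Naor. Evaluation may be easier than generation. STOC, 1996.
19. A. Nietner. Free fermion distributions are hard to learn. arXiv:2306.04731, 2023.
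20. A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
21. J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC, 1990.
22. F. Song. A note on quantum security for post-quantum cryptography. PQCrypto, 2014.
23. D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.
24. J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC, 2011.
25. D. Xiao. Learning to create is as hard as learning to appreciate. COLT, 2010.

## A Proof of the Extraction Guarantee

*Proof of Lemma 2.*

**The extractor.** For each $S$ with $|S|\le h-d-1$ and each $\alpha\in L_S$, define a full assignment $u^{S,\alpha}$ as follows. If $\alpha$ has exactly one extension in $L_{S\cup\{v\}}$, give the variable $v$ its value in that extension. Otherwise give it the value $0$. Decode the two halves of the input part of $u^{S,\alpha}$, and list the result if it is a message with a valid signature. Since $h$ is constant, this takes polynomial time.

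Fix a $\mu$ that is not a sum of fewer than $r$ listed messages.

**Small tables cannot be stable.** Let $|S|\le h-d-1$, let $g=(\varphi,j)$ be a check, and put $S^+=S\cup V(g)$. Call $g$ *quiet at $S$* if:

1. $L_{S'}=L_{S^+}{\downarrow}_{S'}$ for every $S'\subseteq S^+$;
2. every member of $L_{S^+}$ satisfies $\varphi$;
3. $\sum_{\alpha\in L_{S^+}}\alpha_j=\mathrm{Enc}(\mu)_j$;
4. $|L_{S^+}|=|L_S|$.

We claim that if $|L_S|<r$, then a random check is quiet at $S$ with probability less than $1-\gamma$.

Consider first a single quiet check. By condition 1, each member of $L_S$ has at least one extension in $L_{S^+}$. By condition 4, restriction to $S$ is then a bijection from $L_{S^+}$ to $L_S$. The members of $L_{S^+}$ are thus distinct on $S$, so nothing cancels when they are projected to $S\cup\{v\}$ for $v\in S^+$. Using condition 1 again, we obtain
$$L_{S^+}=\{u^{S,\alpha}|_{S^+}:\alpha\in L_S\}.$$
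Hence every $u^{S,\alpha}$ satisfies $\varphi$, and $\sum_{\alpha\in L_S}u^{S,\alpha}_j=\mathrm{Enc}(\mu)_j$.

Now suppose that at least a $1-\gamma$ fraction of the checks are quiet. Then each $u^{S,\alpha}$ satisfies more than half of the constraints. By (F3), its input part is within distance $\gamma$ of $(\mathrm{Enc}(\mu^\alpha),\mathrm{Enc}(\sigma^\alpha))$ for a validly signed message $\mu^\alpha$. Each half is within distance $2\gamma\le\Delta$ of its codeword, so $\mu^\alpha$ is listed.

The identity for $\mathrm{Enc}(\mu)_j$ holds at a $1-\gamma$ fraction of the positions $j$. By linearity, the relative distance between $\mathrm{Enc}(\mu)$ and $\mathrm{Enc}(\sum_\alpha\mu^\alpha)$ is at most
$$\gamma+2\gamma(r-1)<\Delta .$$
Unique decoding gives $\mu=\sum_{\alpha\in L_S}\mu^\alpha$. This contradicts the choice of $\mu$ and proves the claim.

**Consistent tables must be large.** Let $S_0=\emptyset$ and $S_t=S_{t-1}\cup V(g_t)$. Note that $|S_{t-1}|\le h-d-1$ for $t\le N$. Call step $t$ *active* if $|L_{S_{t-1}}|\ge r$ or $g_t$ is not quiet at $S_{t-1}$. By the claim, each step is active with probability at least $\gamma$, given the earlier steps. By the choice of $N$, there are at least $r$ active steps with probability at least $1-\delta$. Fix a $\mathbf g$ for which this happens.

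If one of the equations (E1)–(E4) fails, the sum of a random subset of the forms is a uniform bit. The conditional bias of $\tau(\mu,\pi)$ is then $0$.

Suppose instead that all the equations hold. Every table of a subset of $W$ is a projection of $L_W$. Thus conditions 1–3 hold at every step, and
$$|L_{S_0}|\le\cdots\le|L_{S_N}|\le|L_W|.$$
An active step either starts from a table of size at least $r$ or strictly increases the size. Therefore $|L_W|\ge r$.

For $\alpha\in L_W$, each block $G_{W,\alpha,b}$ has odd weight by (E4). Since $R$ is even, this weight lies between $1$ and $R-1$. A random coordinate of the block thus has bias at most $1-2/R$ in absolute value. Coordinates in different blocks are chosen independently, so the conditional bias of $\tau(\mu,\pi)$ is at most
$$(1-2/R)^{B|L_W|}\le\beta_0^r$$
in absolute value. The remaining choices of $\mathbf g$ contribute at most $\delta$. ∎

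## B Indistinguishability from a Noisy Parity

*Proof of Lemma 3.* Fix the signature keys and the test. Our bounds will be uniform in this choice. Let $\mathbf e_1,\dots,\mathbf e_\ell$ be the unit vectors. Since $\tilde\lambda_\ell=1$, the vectors
$$v_j=\mathbf e_j+\tilde\lambda_j\mathbf e_\ell\qquad(j<\ell)$$
form a basis of $\tilde\lambda^\perp$.

**Splitting the noise.** We claim that there is a constant $\nu'\in(0,\nu]$, depending only on $\nu$ and $Q$, such that $e\sim\mathrm{Ber}(\nu)^\ell$ has the same law as
$$\sum_{j<\ell}f_jv_j+e'. \tag{4}$$
Here the $f_j$ are independent $\mathrm{Ber}(\nu')$ bits, and $e'$ is independent of them and can be sampled efficiently.

Outside the support of $\tilde\lambda$ we have $v_j=\mathbf e_j$, and a $\mathrm{Ber}(\nu)$ bit is the sum of a $\mathrm{Ber}(\nu')$ bit and an independent Bernoulli bit.

On the $Q$ coordinates of the support, let $\mathcal C_{\nu'}$ be convolution with the law of $\sum f_jv_j$, where $j<\ell$ ranges over the support. This is a linear operator on a space of constant dimension $2^Q$. It preserves total mass and tends to the identity as $\nu'\to0$. The vector $\mathrm{Ber}(\nu)^Q$ is strictly positive. So for small enough $\nu'$, the vector $\mathcal C_{\nu'}^{-1}\mathrm{Ber}(\nu)^Q$ exists, is positive, and has total mass one. Taking it as the law of $e'$ on the support proves the claim.

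Since each $v_j$ is orthogonal to $\tilde\lambda$, the bit $\langle\tilde\lambda,e'\rangle$ has the same bias as $\langle\tilde\lambda,e\rangle$, namely $(1-2\nu)^Q$.

**The hybrid argument.** Let $H_j$ be the $j$-th row of $H$, and let $s'=H^\top\tilde\lambda$. The vectors $H_1,\dots,H_{\ell-1},s'$ are independent and uniform, and $s$ depends on $H$ only through $s'$. Using (4), the last $\ell$ coordinates of $w_i$ can be written as
$$z_i=\sum_{j<\ell}\big(\langle H_j,a_i\rangle+f_{j,i}\big)v_j+\langle s',a_i\rangle\mathbf e_\ell+\tilde\pi_i+e_i'.$$

For one $j$ at a time, replace the $m$ bits $\langle H_j,a_i\rangle+f_{j,i}$ by independent uniform bits. Together with the $a_i$, these bits are LPN samples with secret $H_j$, rate $\nu'$ and dimension $n'\ge n/2$. Everything else, including $s$, can be generated without $H_j$ and the $f_{j,i}$. Each of the fewer than $n$ replacements therefore changes the acceptance probability of an efficient distinguisher negligibly.

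**The final distribution.** After all replacements, the first $\ell-1$ coordinates of $z_i$ are uniform and independent of $s'$ and of all the messages, records, $a_i$ and $e_i'$. Thus the point $x_i$ is uniform. Its error bit is
$$\langle\theta,\mu_i\rangle+\langle s',a_i\rangle+\langle\tilde\lambda,z_i\rangle=\tau(\mu_i,\pi_i)+\langle\tilde\lambda,e_i'\rangle .$$
Condition on $s'$, on all the points $x_i$, and on all the signatures. The error bits are then independent. By Lemma 1 and (1), each has bias $\beta_0(1-2\nu)^Q=\beta$. So, given $s$, the examples are independent samples of $D_{s,\eta}$. ∎

## C Consequences for Generative Models

*Proof of Corollary 3.*

**Hardness.** Start from $|0\rangle^{\otimes(n+1)}$ and apply a Hadamard gate to every qubit. Apply $T$ and another Hadamard gate to the last qubit. Then apply a CNOT from each qubit in the support of $s$ to the last qubit. Measuring all qubits gives $D_{s,\eta}$ with $\eta=\sin^2(\pi/8)$. Since $1/2-\eta=1/(2\sqrt2)$, Theorem 2 with $k=1$ excludes every smaller constant accuracy.

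**The matching learner.** Write the output state as $\mathsf C\,T|\psi\rangle$, where $|\psi\rangle$ is a stabilizer state and $\mathsf C$ is a Clifford circuit. Let $Z_1$ be the Pauli $Z$ operator on the qubit where $T$ acts. The Fourier coefficients of the output distribution are
$$\hat p(a)=\mathbf E_{x\sim p}(-1)^{\langle a,x\rangle}=\langle\psi|T^\dagger P_aT|\psi\rangle,\qquad P_a=\mathsf C^\dagger Z^a\mathsf C .$$
The $P_a$ are commuting Pauli operators with $P_aP_b=P_{a+b}$. In a stabilizer state, every Hermitian Pauli operator has expectation $0$ or $\pm1$, and two anticommuting ones cannot both have nonzero expectation.

If $P_a$ commutes with $Z_1$, then $\hat p(a)\in\{0,\pm1\}$. Otherwise
$$T^\dagger P_aT=(P_a\pm iP_aZ_1)/\sqrt2 .$$
For any $a,b$ of this second kind, possibly equal, $P_a$ anticommutes with $iP_bZ_1$. So the nonzero coefficients of this kind equal $\pm1/\sqrt2$, and they all come from the first term or all come from the second. In both cases, multiplying the two stabilizers shows that $|\hat p(a)|=|\hat p(b)|=1/\sqrt2$ implies $|\hat p(a+b)|=1$.

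Let $V$ be the affine subspace defined by the parities that are constant under $p$. Up to sign, at most one nonconstant character of $V$ has a nonzero mean, and that mean is $\pm1/\sqrt2$. Hence $p$ is within distance $1/(2\sqrt2)$ of the uniform distribution on $V$. Every proper affine subspace of $V$ has mass at most $(1+1/\sqrt2)/2$. So $O(n)$ samples have affine hull $V$ with high probability, and the learner outputs the uniform distribution on their affine hull. ∎

*Proof of Corollary 4.* Fix $\eta=1/4$, and choose $k$ with $1-2e^{-k\beta^2/8}>\epsilon$. By Theorem 2, it suffices to represent products of $k$ noisy parities in each class.

**Automata.** As in [15], the state stores the running value of $\langle s,x\rangle$ while the automaton emits uniform bits. The automaton then emits this value with noise, resets its state, and starts the next component.

**Free fermions.** Nietner [19, Lemma 7] shows that for every $s$ and $\eta$, the law of $(x,\,y,\,y+\sum_jx_j)$ with $(x,y)\sim D_{s,\eta}$ is the output of a nearest-neighbor matchgate circuit of depth $O(n)$. Place $k$ such circuits side by side. We append the extra bits to the training data and delete them from generated strings. Deleting them cannot increase total variation distance.

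**Determinantal point processes.** A nonsymmetric determinantal point process gives a set $J$ probability proportional to the principal minor $\det\Lambda_J$, where $\Lambda+\Lambda^\top\succeq0$. Identify subsets of $[n+1]$ with bit strings, and let $S$ be the support of $(s,1)$.

Let $A$ be the weighted adjacency matrix of a directed cycle through $S$, which is a loop if $|S|=1$. Choose real weights of modulus $\beta^{1/|S|}$ with product $-\beta$. Then $\|A\|<1$. The matrix $\Lambda=(I+A)(I-A)^{-1}$ is a valid kernel, because
$$(I-A)^\top(\Lambda+\Lambda^\top)(I-A)=2(I-A^\top A)\succ0 .$$
Let $I_J$ be the diagonal indicator matrix of $J$. Then
$$\det\Lambda_J=\det(I_J\Lambda+I_{\bar J})=\frac{\det\big(I+(I_J-I_{\bar J})A\big)}{\det(I-A)}=\frac{1+\beta(-1)^{|J\cap S|}}{1+\beta}.$$
This is proportional to $D_{s,\eta}$. Block-diagonal kernels give the products. ∎
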